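\documentclass[final,authoryear,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\Cc}{\mathcal{C}}

\begin{document}
\begin{frontmatter}

\title{Subsidy Ceilings and Indirect Network Effects in\\ Electric Vehicle Charging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The public share of the cost of a socially optimal charging network is studied in the electric vehicle (EV) market model of Yu, Li and Tong. Identical consumers make logit choices of a vehicle and of a place to charge, charging prices are unregulated, and welfare is consumer surplus plus profit, both in money.

It is shown that reimbursing $4/7$ of the building cost always induces a monopolist to build the planner's network, however strong the indirect network effect. When $n$ operators compete on sites approved by the planner, and the weight $\beta$ of charging utility in the vehicle choice is at least one, the share $4n/(4n+3)$ suffices. No scheme of construction grants achieves smaller constants. For $\beta<1$ and $n\ge2$ there is no ceiling below one. Untargeted subsidies to a monopolist and environmental benefits are also treated.
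\end{abstract}
\end{frontmatter}

\section{Introduction}
Governments pay for a large part of public EV charging. The U.S. National Electric Vehicle Infrastructure program, created in 2021, set its federal share at up to $80\%$ of project cost. A common argument for such support is the indirect network effect. A new station persuades more consumers to buy EVs, and its owner collects only part of the resulting gain.

\citet{YLT} gave this argument an analytical form. In their sequential game an investor chooses sites and charging prices, and consumers then choose vehicles and where to charge. They conclude that the investor builds fewer stations than a planner who chooses the sites but leaves pricing to the market.

That conclusion gives the direction of the required intervention. We ask about its size: \emph{what fraction of the cost of the planner's network can the public be forced to pay?} One might expect the fraction to approach one as the network effect grows. We show that it does not, and we find its exact supremum.

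\subsection{Summary of results}
We use the logit consumer model of \citet{YLT} and divide the candidate sites among $n$ operators. Their model is the case $n=1$. Sites may differ arbitrarily in quality and cost, and their number need not be large. The strength of the network effect is the weight $\beta$ of charging utility in the vehicle choice.

The main step is an inequality for the price equilibrium. Suppose that $\beta\ge1$ or $n=1$. When an operator adds stations and all prices adjust, consumers and rival operators together gain at most $4n/3$ dollars for each dollar of operating profit that the builder gains.

It follows that the planner can make its network an equilibrium by approving those sites and paying the share
\[
\frac{4n}{4n+3}=\frac47,\ \frac8{11},\ \frac45,\ \dots\qquad(n=1,2,3,\dots)
\]
of their cost. These constants are sharp as $\beta\to\infty$, even among grants that depend arbitrarily on what is built. For a monopolist we find the exact worst case at every $\beta$. It is $1/2$ for $\beta\le1$ and $4\beta/(7\beta+1)$ for $\beta\ge1$, so a stronger network effect adds at most $1/14$.

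For general $n$ and $\beta\ge1$, the worst-case ratio of public to private money is of order $\min\{n,\beta\}$. In this range, nearly full funding can be needed only if the network effect is strong \emph{and} ownership is fragmented. The restriction on $\beta$ is necessary: for $\beta<1$ and $n\ge2$, the required share can approach one as the EV market saturates.

For a monopolist with $\beta\ge1$ we also consider a subsidy offered on every site. If the EV share cannot exceed $5\%$, a welfare-maximizing rate lies between $48.7\%$ and $57.2\%$, whatever the other parameters. Finally, the monopoly ceiling $4/7$ holds for every continuous log-concave adoption curve.

\subsection{Related works and organization}
The closest result is Theorem~5 of \citet{YLT}, which compares the sizes of the two networks for a monopolist with many stations. \citet{Li}, \citet{Springel} and \citet{Remmy} estimate indirect network effects and evaluate subsidies in particular markets. \citet{MP} derive optimal vehicle and station subsidies in a different partial equilibrium model. To our knowledge, no earlier work gives a ceiling that is uniform in the strength of the network effect.

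The dependence of product selection on the share of surplus that a firm captures goes back to \citet{Spence}. For a monopolist, the ratio of consumer gain to profit gain is the pass-through rate \citep{WF}. Surplus ratios can be bounded under an assumed bound on demand curvature \citep{AR}, but not for unrestricted demand \citep{KS}. The usual bound of one on pass-through is unavailable here, because with home charging the demand for public charging need not be log-concave. We show that the correct bound is $4/3$, and we control the price responses of asymmetric rivals as well.

The equal-markup property is due, in this model, to \citet{YLT}. Our treatment of competition uses the aggregative method of \citet{NS18}, and \citet{NS25} prove existence of equilibrium for demand systems of this kind with complements. We include a direct proof because we need uniqueness and derivatives. The form of our question follows \citet{ACFK}, who show that about $37\%$ of the cost of a minimum spanning tree is the worst-case subsidy that enforces it in a broadcast cost-sharing game.

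Sec.~\ref{sec:model} describes the game. Sec.~\ref{sec:operator} compares the private and external returns of a station, and Sec.~\ref{sec:planner} derives the ceilings. Extensions are given in Sec.~\ref{sec:disc}, and Sec.~\ref{sec:concl} concludes.

\section{A Sequential Game Model with Subsidies}\label{sec:model}
The planner first approves sites and announces grants. The operators then choose simultaneously what to build, observe the network, and set prices simultaneously. Consumers move last.

\subsection{The consumer's decision model}
There is a unit mass of identical consumers, and each EV has unit charging demand. Station $i$ gives utility $\alpha_1f_i-\alpha_2\rho_i$ plus an independent type I extreme value term, where $f_i$ is its favorability and $\rho_i$ its price. We choose the unit of money so that $\alpha_2=1$. If $c_i$ is the marginal cost, we call $v_i=\exp(\alpha_1f_i-c_i)$ the \emph{attractiveness} of the site. For a set $\Cc$ of built stations, put
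\[
q=q_0+\sum_{i\in\Cc}v_ie^{-(\rho_i-c_i)},\qquad y=\ln q,
\]
where $q_0>0$ represents home charging. As in Theorem~1 of \citet{YLT}, an EV owner uses station $i$ with probability $v_ie^{-(\rho_i-c_i)}/q$, and the EV share is
\begin{equation}\label{eq:eta}
\eta(y)=\frac{e^{\beta y}}{e^{\beta y}+C}.
\end{equation}
Here $\beta>0$ is their $\beta_1$, and $C>0$ depends on the exogenous vehicle prices and the utility of gasoline refueling. We write
\[
m=\frac{\eta'}{\eta}=\beta(1-\eta),\qquad \mu=m-1,\qquad \nu=-m'=m(\beta-m).
\]

A price cut at one station raises demand at the others exactly when $m>1$. Thus $\beta>1$ means that stations are complements while EVs are rare. At fixed prices, the elasticity of $\eta$ in the number of identical stations is $m$ times the share of charging done in public. An elasticity near $0.8$, as estimated by \citet{Li}, therefore corresponds to $\beta>1$ if most charging is done at home.

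Up to a constant, consumer surplus in money is
\begin{equation}\label{eq:S}
S=\int_{\ln q_0}^{y}\eta(t)\,dt .
\end{equation}
This is expected vehicle utility divided by $\alpha_2\beta_1$, the utility of a dollar of charging expense. \citet{YLT} add utility to profit without this conversion. We need it because a cost share should not depend on the currency.

\subsection{The operators' decision model}
There are finitely many candidate sites, and each belongs to one of $n$ operators. An operator may have none. Site $i$ costs $F_i\ge0$ to build, and $F(T)=\sum_{i\in T}F_i$.

Given a network, let $V_j$ be the total attractiveness of operator $j$'s stations and $P_j$ the probability that an EV owner uses one of them. The operator is \emph{active} if $V_j>0$. Its operating profit is
\[
\pi_j=\frac{\eta}{q}\sum_{i\in\Cc\text{ owned by }j}(\rho_i-c_i)\,v_ie^{-(\rho_i-c_i)} .
\]
Each operator maximizes operating profit plus grants minus building cost.

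\subsection{The planner's decision model}
As in \citet{YLT}, the planner does not control prices. An \emph{optimal network} $\Cc^{**}$ maximizes
\[
W(\Cc)=S+\sum_j\pi_j-F(\Cc)\quad\text{subject to}\quad F(\Cc)\le B,
\]
evaluated at equilibrium prices. The budget $B$ may be infinite.

The planner approves the sites of $\Cc^{**}$, and only approved sites may be built. A \emph{grant scheme} pays each operator a nonnegative amount that may depend on the whole built network, but not on prices or sales. It \emph{enforces} $\Cc^{**}$ if building all approved sites is a Nash equilibrium of the building stage. Its \emph{outlay} is the total payment in that equilibrium. The \emph{flat rate} $\sigma$ is the scheme that pays $\sigma F_i$ for each site built.

The \emph{subsidy ceiling} $\sigma^*(n,\beta)$ is the least $\sigma$ such that, in every market with these $n$ and $\beta$, every optimal network can be enforced with outlay at most $\sigma F(\Cc^{**})$.

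\section{Operator Decisions}\label{sec:operator}

\subsection{Equilibrium charging prices}
We follow an expansion by operator 1. The labeling is arbitrary. Let $E=S+\sum_{j\ge2}\pi_j$ be the payoff of everyone else, before building costs. Define
\begin{equation}\label{eq:defs}
r_j=\frac1{1+\mu P_j},\qquad a_j=1-r_j,\qquad h_j=1-a_jr_j,\qquad
b_j=\frac{(\mu+\nu)P_j^2r_j^2}{h_j}.
\end{equation}
We have $r_j>0$ because $\mu>-1$. We will often use
\[
a_j=\mu P_jr_j,\qquad h_j=r_j+a_j^2=a_j+r_j^2\ge\tfrac34 .
\]

\begin{thm}[Price equilibrium]\label{thm:price}
Every network has a unique pure price equilibrium. It is characterized by $\rho_i-c_i=r_j$ at every station $i$ of every operator $j$. The equilibrium values of $y$, $P_j$ and $\pi_j$ are continuous functions of $(V_1,\dots,V_n)\in[0,\infty)^n$. They are smooth in $V_1>0$, with $\partial y/\partial V_1>0$. As $V_1$ varies,
\begin{equation}\label{eq:diff}
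d\pi_1=X\,\eta\,dy,\qquad dE=Y\,\eta\,dy,
\end{equation}
where
\begin{equation}\label{eq:XY}
X=h_1(1+b_1)+r_1^2\sum_{j\ge2}b_j,\qquad Y=1+\sum_{j\ge2}a_j(1+b_j).
\end{equation}
\end{thm}
\begin{proof}
See \ref{app:price}.
\end{proof}

\subsection{Private and external returns}
For each dollar that consumers gain from the expansion, the builder gains $X$ and all other parties together gain $Y$. To compare them, set
\[
N(n,m)=\frac{nm-1}{n+m-2}=1+\frac{(n-1)(m-1)}{(n-1)+(m-1)}
\]
for $n,m\ge1$, with $N(1,1)=1$. This function is nondecreasing in $m$ and lies between $\frac12\min\{n,m\}$ and $\min\{n,m\}$. It is less than $n$ when $n\ge2$.

\begin{thm}[Private and external returns]\label{thm:returns}
The following hold at every price equilibrium.
\begin{enumerate}
\item If operator 1 has no active rival, then $Y=1$ and $X\ge\min\{1,(3m+1)/(4m)\}$. If also $\beta\ge1$, then $X\le1/(1-\eta)$.
\item If $m>1$, then $X\ge\frac34$ and $0<Y\le\frac43N(n,m)\,X$.
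\item If $m\le1\le\beta$, then $X\ge m$ and $Y\le X$.
\item If $\beta<1$, then $X\ge\beta m$ and $Y\le1$.
\end{enumerate}
In particular, $\pi_1$ is strictly increasing in $V_1$.
\end{thm}
\begin{proof}
See \ref{app:returns}.
\end{proof}

The two factors in $4n/3$ have different sources. When stations are complements, a larger network lowers its owner's markup, and this can reduce $X$ nearly to $3/4$. At the same time each rival can gain almost as much as consumers do, which raises $Y$ nearly to $n$. The rivals' price responses can increase $Y$ further, but the proof shows that $X$ then increases enough to preserve the bound.

\section{Planner Decisions}\label{sec:planner}

\subsection{The subsidy ceiling}
We now state the main result.

\begin{thm}[Subsidy ceiling]\label{thm:ceiling}
For every $n\ge1$,
\begin{equation}\label{eq:main}
\sup_{\beta\ge1}\sigma^*(n,\beta)=\lim_{\beta\to\infty}\sigma^*(n,\beta)=\frac{4n}{4n+3}.
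\end{equation}
Moreover, the following hold, with every upper bound achieved by a flat rate.
\begin{enumerate}
\item $\sigma^*(1,\beta)=1/2$ for $\beta\le1$, and $\sigma^*(1,\beta)=4\beta/(7\beta+1)$ for $\beta\ge1$.
\item Let $n\ge2$. Then $\sigma^*(n,1)=1/2$, and for $\beta>1$ and $N=N(n,\beta)$,
\[
\frac{3N}{3N+4}\le\sigma^*(n,\beta)\le\frac{4N}{4N+3}.
\]
\item Let $n\ge2$ and $\beta<1$. Then $\sigma^*(n,\beta)=1$, but an optimal network with EV share $\eta$ is enforced by the rate $1/(1+\beta^2(1-\eta))$.
\end{enumerate}
\end{thm}

\begin{proof}
Suppose that operator 1 omits a set $T$ of its approved sites. Let $\Delta\pi_1$ and $\Delta E$ be the gains from restoring them. If $Y\le KX$ as $V_1$ runs between its two values, then integrating (\ref{eq:diff}) gives $\Delta E\le K\Delta\pi_1$. The network $\Cc^{**}\setminus T$ meets the budget, so the optimality of $\Cc^{**}$ gives
\begin{equation}\label{eq:enforce}
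F(T)\le\Delta\pi_1+\Delta E\le(1+K)\Delta\pi_1 .
\end{equation}
At the flat rate $K/(1+K)$, omitting $T$ saves $F(T)/(1+K)$ and loses $\Delta\pi_1$. It is therefore unprofitable. The same argument applies to every operator.

Since $m<\beta$, Theorem~\ref{thm:returns} supplies the following constants.
\begin{itemize}
\item For $n=1$, take $K=\max\{1,4\beta/(3\beta+1)\}$.
\item For $\beta=1$, take $K=1$.
\item For $\beta>1$, take $K=\frac43N(n,\beta)\le\frac43n$.
\item For $\beta<1$, take $K=1/(\beta^2(1-\eta))$, with $\eta$ evaluated at $\Cc^{**}$. This is valid because lowering $V_1$ lowers the EV share.
\end{itemize}
This proves the upper bounds. The lower bounds are proved in \ref{app:lower}.
\end{proof}

The markets that approach (\ref{eq:main}) are at the launch stage. EVs are rare, every operator already has a station, and one operator is asked to add a small site. For a monopolist the worst case has the share $1/(1+\beta)$ of charging done in public. With $\beta=4$, for example, that share is $20\%$ and the ceiling is $16/29\approx55\%$.

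Part 3 describes a different situation. Nearly everyone drives an EV, one operator dominates, and a small entrant is valuable because it forces down a very high markup.

\subsection{Untargeted subsidies}
A government may not know which sites are optimal. Suppose that it offers a monopolist the rate $\sigma$ on every candidate site. The monopolist then chooses a network $\Cc_\sigma$ maximizing $\pi_1-(1-\sigma)F(\Cc)$ subject to $F(\Cc)\le B$. Ties may be broken arbitrarily.

\begin{thm}[Best untargeted rate]\label{thm:flat}
Let $n=1$ and $\beta\ge1$, and suppose that every feasible network has EV share at most $\bar\eta<1$. Put
\[
\sigma_-=\frac{1-\bar\eta}{2-\bar\eta},\qquad \sigma_+=\frac{4\beta}{7\beta+1}<\frac47 .
\]
Then $W(\Cc_\sigma)$ is nondecreasing on $[0,\sigma_-]$ and nonincreasing on $[\sigma_+,1]$, so a best rate lies in $[\sigma_-,\sigma_+]$. For $\sigma_+<\sigma\le1$, the EV share of $\Cc_\sigma$ is at least that of $\Cc^{**}$.
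\end{thm}

\begin{proof}
Consider a move between feasible networks that does not lower $V_1$. By part 1 of Theorem~\ref{thm:returns},
\begin{equation}\label{eq:two}
\frac{\Delta\pi_1}{1-\sigma_-}\le\Delta\pi_1+\Delta S\le\frac{\Delta\pi_1}{1-\sigma_+}.
\end{equation}
For the move from $\Cc_\sigma$ to $\Cc_{\sigma'}$ with $\sigma<\sigma'$, the optimality of both choices gives
\[
(1-\sigma')\Delta F\le\Delta\pi_1\le(1-\sigma)\Delta F .
\]
Hence $\Delta F\ge0$ and $\Delta\pi_1\ge0$, so $V_1$ does not fall. By (\ref{eq:two}), $\Delta W\ge0$ if $\sigma'\le\sigma_-$, and $\Delta W\le0$ if $\sigma\ge\sigma_+$.

Now suppose that $\Cc^{**}$ has a higher EV share than $\Cc_\sigma$. The move from $\Cc_\sigma$ to $\Cc^{**}$ then satisfies
\[
0<\Delta\pi_1\le(1-\sigma)\Delta F\le(1-\sigma)(\Delta\pi_1+\Delta S)\le\frac{1-\sigma}{1-\sigma_+}\Delta\pi_1 ,
\]
which forces $\sigma\le\sigma_+$.
\end{proof}

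For $\bar\eta=5\%$, the interval is contained in $[48.7\%,57.2\%]$. No knowledge of the sites or of home charging is needed, and of $\beta$ only that it is at least one.

\section{Discussions}\label{sec:disc}

\subsection{Coordination and unapproved sites}
An enforced network may coexist with an equilibrium in which nobody builds. The insurance device of \citet{DS} removes such equilibria at no extra outlay. Let $\beta\ge1$. Pay each operator the rate $4n/(4n+3)$ if all its rivals complete their approved sites, and reimburse it in full otherwise. Inequality (\ref{eq:enforce}) holds with some $K<4n/3$, and an operator's own stations always raise its operating profit. Completing the approved sites is therefore strictly dominant.

The ban on unapproved sites is unnecessary if $n=1$, or if $m>1$ when every candidate site is built. In both cases $0<Y\le KX$ throughout, with $K$ as in the proof of Theorem~\ref{thm:ceiling}. Let $\sigma=K/(1+K)$, and let operator 1 replace approved sites $T$ by unsubsidized sites $T'$ within the budget. Optimality gives $\Delta\pi_1+\Delta E\le F(T')-F(T)$. If $V_1$ does not fall, then $\Delta\pi_1\le\Delta\pi_1+\Delta E$. If it falls, then $\Delta\pi_1\le(1-\sigma)(\Delta\pi_1+\Delta E)$. In either case $\Delta\pi_1\le F(T')-(1-\sigma)F(T)$, so the deviation is unprofitable.

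\subsection{Other vehicle preferences}
\citet{YLT} also study uniformly distributed vehicle preferences. The EV share is then a linear function of $y$ truncated to $[0,1]$, with a dead zone in which no EV is sold. The monopoly ceiling covers this case too.

\begin{thm}[Log-concave adoption]\label{thm:logc}
Let $n=1$. Replace (\ref{eq:eta}) by any continuous log-concave distribution function $\eta$, and define $S$ by (\ref{eq:S}). For any selection of profit-maximizing prices, the flat rate $4/7$ enforces every optimal network.
\end{thm}
\begin{proof}
See \ref{app:logc}.
\end{proof}

\subsection{Environmental benefits}
Suppose that each EV yields an outside benefit of $\xi\ge0$ units of vehicle utility, so that $(\xi/\beta)\eta$ is added to $W$ and to $E$. Then $Y$ increases by $\xi m/\beta$. For $\beta\ge1$, parts 2 and 3 of Theorem~\ref{thm:returns} give $m/\beta\le\frac43X$. By (\ref{eq:enforce}), the rate
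\[
\frac{4(n+\xi)}{4(n+\xi)+3}
\]
suffices. It is again sharp over $\beta\ge1$. Indeed, the added term increases with $y$, so the proof of Lemma~\ref{lem:lower} is unchanged, and $m/\beta\to1$ in the markets used to prove (\ref{eq:main}).

\section{Conclusion}\label{sec:concl}
The worst-case public share of an optimal charging network is determined in a two-sided logit market. It is $4/7$ for a monopolist, and $4n/(4n+3)$ for $n$ operators on approved sites when $\beta\ge1$. In this model, a strong indirect network effect alone does not call for nearly full public funding.

The model is stylized. Consumers share one home charging option, vehicle prices are fixed, stations are not congested, and operators commit to prices before vehicles are bought. The ceilings are not claimed without these assumptions. For $n\ge2$ and finite $\beta>1$, the ratio $\sigma^*/(1-\sigma^*)$ is determined here only within a factor $4/3$ of $N(n,\beta)$.

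\appendix

\section{Proof of Theorem~\ref{thm:price}}\label{app:price}
The proof uses only that $\eta$ is smooth, $0<\eta\le1$, $m>0$ and $\nu\ge0$.

\emph{Best responses.} Fix the rivals' prices, and let $\kappa_j=qP_j$ be an active operator's contribution to $q$. For given $\kappa_j$, Jensen's inequality for the logarithm gives
\[
\sum_i(\rho_i-c_i)v_ie^{-(\rho_i-c_i)}\le\kappa_j\ln(V_j/\kappa_j),
\]
with equality exactly when the operator's markups are equal. So it uses one markup $r$ and earns $\pi_j=rV_je^{-r}\eta/q$. This is positive exactly for $r>0$, and it vanishes as $r\to0$ or $r\to\infty$.

Since $\partial_ry=-P_j$ and $\partial_rP_j=-P_j(1-P_j)$,
\[
\partial_r\ln\pi_j=\frac1r-1-\mu P_j,\qquad
\partial_r^2\ln\pi_j=-\frac1{r^2}+\mu P_j(1-P_j)-\nu P_j^2 .
\]
At a stationary point, $r^{-2}=(1+\mu P_j)^2>\mu P_j(1-P_j)$. Every stationary point is thus a strict local maximum, so there is exactly one and it is the best response. This proves the stated characterization.

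\emph{Existence and uniqueness.} As $P_j=V_je^{-r_j-y}$, the equilibrium conditions are
\begin{equation}\label{eq:fit}
\ln P_j+\frac1{1+\mu(y)P_j}+y=\ln V_j\quad(j\text{ active}),\qquad q_0e^{-y}+\sum_jP_j=1 .
\end{equation}
Fix $y$. On the interval where $P_j>0$ and $1+\mu P_j>0$, the left side of the first equation runs from $-\infty$ to $\infty$. Its partial derivatives are $h_j/P_j>0$ in $P_j$ and $1+\nu P_jr_j^2>0$ in $y$. It therefore defines a smooth function $P_j(y,V_j)\le V_je^{-y}$, with negative derivative in $y$ and positive derivative in $V_j$. This function extends continuously by $P_j(y,0)=0$.

The left side of the second equation is then strictly decreasing in $y$. It is at least one at $y=\ln q_0$ and tends to zero as $y\to\infty$. So the root is unique and continuous in $(V_1,\dots,V_n)$. The implicit function theorem gives smoothness and $\partial y/\partial V_1>0$.

\emph{Derivatives.} Differentiating (\ref{eq:fit}) and using $1-h_j=\mu P_jr_j^2$, we obtain for each active operator
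\[
\frac{d\kappa_j}{q}=dP_j+P_j\,dy=\frac{P_j}{h_j}\,d\ln V_j-b_j\,dy .
\]
These terms sum to $dy$. When only $V_1$ varies, writing $\bar b=\sum_{j\ge2}b_j$, we get
\[
P_1\,d\ln V_1=h_1(1+b_1+\bar b)\,dy .
\]
By the first order condition, the change in an operator's own markup does not affect its profit to first order. Since $\pi_j=r_jP_j\eta$,
\[
d\pi_j=\pi_j\Big[(1+\mu P_j)\,d\ln V_j+\mu\sum_{k\ne j}\frac{d\kappa_k}q\Big]
=\eta\Big[P_j\,d\ln V_j+a_j\sum_{k\ne j}\frac{d\kappa_k}q\Big].
\]
For $j\ge2$ the last sum is $(1+b_j)\,dy$. Together with $dS=\eta\,dy$, this gives $Y$. For $j=1$ the sum is $-\bar b\,dy$, and $h_1-a_1=r_1^2$ gives $X$. \qed

\section{Proof of Theorem~\ref{thm:returns}}\label{app:returns}

\emph{Part 1.} Drop the index 1. By (\ref{eq:XY}), $Y=1$ and
\[
X=h+(\mu+\nu)P^2r^2=1+\big[\nu P^2-\mu P(1-P)\big]r^2 .
\]
If $\mu\le0$, then $X\ge1$. If $\mu>0$, we use $r^{-2}=(1-P+mP)^2\ge4mP(1-P)$ to get
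\[
X\ge1-\frac{\mu}{4m}=\frac{3m+1}{4m}.
\]
So far we have used only the properties of $\eta$ listed in \ref{app:price}.

For the logit curve, $\mu+\nu=(\beta-1)m-\mu^2$, so $X=r+(\beta-1)mP^2r^2$. As $mPr\le1$, for $\beta\ge1$ we obtain
\[
X\le\frac{1-P+\beta P}{1-P+mP}\le\frac\beta m=\frac1{1-\eta}.
\]

\emph{Notation for the other parts.} If $m=1$, then $a_j=0$, $h_j=1$ and $b_j\ge0$. Hence $X\ge1=Y$, as part 3 requires. Otherwise put
\[
z=\frac{\mu+\nu}{\mu^2}=-1+\frac{(\beta-1)m}{\mu^2},\qquad w_j=\frac{a_j^2}{h_j},\qquad \bar w=\sum_{j\ge2}w_j .
\]
Then $b_j=zw_j$, and (\ref{eq:XY}) becomes
\begin{equation}\label{eq:XYz}
X=h_1+z\,(a_1^2+r_1^2\bar w),\qquad Y=1+\sum_{j\ge2}a_j(1+zw_j).
\end{equation}

\emph{Part 2.} Here $z>0$ and $0\le a_j<1$, so $Y>0$. Since $h_j\ge a_j$, we have $w_j\le a_j$. Thus $\bar w\le\bar a$, where $\bar a=\sum_{j\ge2}a_j$. Because $a_1+r_1=1$,
\[
(a_1^2+r_1^2\bar w)(1+\bar w)-\bar w=(a_1-r_1\bar w)^2\ge0 .
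\]
Therefore
\[
X\ge\frac34+\frac{z\bar w}{1+\bar a},\qquad
Y\le1+\bar a+z\bar w\le\frac43(1+\bar a)X .
\]
Finally, $a_j=\mu P_j/(1+\mu P_j)$ is increasing and concave in $P_j$, and $\sum_jP_j<1$. Hence $\bar a\le(n-1)\mu/(n-1+\mu)$, that is, $1+\bar a\le N(n,m)$.

\emph{Part 3.} For $m<1$, put $p_j=(1-m)P_j$. Then
\[
\sum_jp_j<1-m,\qquad r_j=\frac1{1-p_j},\qquad a_j=-p_jr_j,\qquad w_j=\frac{p_j^2}{1-p_j+p_j^2}\le p_j .
\]
If $\beta\ge1$, then $z\ge-1$, and (\ref{eq:XYz}) gives
\[
X\ge r_1(1-r_1\bar w)=r_1^2(1-p_1-\bar w)\ge m .
\]
For $j\ge2$ we have $a_j\le0$ and $r_1p_j<1$, so
\[
a_j(1+zw_j)\le a_j(1-w_j)=-\frac{p_j}{1-p_j+p_j^2}\le-r_1w_j .
\]
Thus $Y\le1-r_1\bar w$. This last quantity is positive and $r_1\ge1$, so $Y\le X$.

\emph{Part 4.} Again $m<1$, and we keep the notation $p_j$. Now $z=-1-\theta$ with $\theta=(1-\beta)m/\mu^2>0$. Put $u_j=p_j+\theta p_j^2$. Then
\[
\sum_ju_j\le(1-m)+(1-\beta)m=1-\beta m ,
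\]
and direct expansion shows that
\[
u_j-(1+\theta)w_j=\frac{p_j(1-p_j)(1-u_j)}{1-p_j+p_j^2}\ge0 .
\]
Hence $1+zw_j\ge1-u_j>0$, which gives $Y\le1$. Also
\[
X=r_1^2\big[1-u_1-(1+\theta)\bar w\big]\ge1-\sum_ju_j\ge\beta m .
\]
Parts 2--4 cover all cases, so $X>0$ always. \qed

\section{Proof of the lower bounds in Theorem~\ref{thm:ceiling}}\label{app:lower}
We first turn a value of $Y/X$ into a market that needs the corresponding subsidy.

\begin{lem}\label{lem:lower}
Fix $n$ and $\beta$. Choose $\eta\in(0,1)$ and $P_1,\dots,P_n\ge0$ with $\sum_jP_j<1$, and compute $m$, $X$ and $Y$ from these numbers. Suppose that $Y>0$, and that either $m>1$ or at most one $P_j$ is positive. Then $\sigma^*(n,\beta)\ge Y/(X+Y)$.
\end{lem}

\begin{proof}
Take $q_0=1-\sum_jP_j$, $C=1/\eta-1$ and $B=\infty$. Give each operator with $P_j>0$ one site of cost zero and attractiveness $P_je^{r_j}$. Call this network $\Cc_0$. By (\ref{eq:fit}), its equilibrium has $y=0$ and the prescribed shares.

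The network $\Cc_0$ has strictly higher welfare than any of its proper subsets. If $m>1$, this follows from part 2 of Theorem~\ref{thm:returns}, because lowering any $V_j$ raises $m$. If at most one operator is active, it follows from part 1.

Give operator 1 a further site of attractiveness $\delta$. Let $\Delta\pi_1$ and $\Delta E$ be the effects of adding it to $\Cc_0$. By (\ref{eq:diff}) and continuity, both tend to zero as $\delta\to0$, and $\Delta E/\Delta\pi_1\to Y/X$. For small $\delta$, assign the site the cost
\[
F_\delta=(1-\delta)(\Delta\pi_1+\Delta E)>0 .
\]
Adding the site to $\Cc_0$ strictly raises welfare. Adding it to a proper subset of $\Cc_0$ changes welfare by $o(1)$. So for small $\delta$ the unique optimal network contains every site, and its cost is $F_\delta$.

Operator 1 can omit the new site and still receive a nonnegative grant. Every enforcing scheme thus has outlay at least $F_\delta-\Delta\pi_1$. Finally, $(F_\delta-\Delta\pi_1)/F_\delta\to Y/(X+Y)$.
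\end{proof}

We now apply Lemma~\ref{lem:lower} five times. Note that $m\to\beta$ and $\nu\to0$ as $\eta\to0$.

\emph{The bound $1/2$.} Take all $P_j=0$. Then $X=Y=1$, so $\sigma^*(n,\beta)\ge1/2$ for all $n$ and $\beta$.

\emph{Monopoly with $\beta\ge1$.} Take $P_1=1/(1+\beta)$ and let $\eta\to0$. Then $Y=1$ and $X\to(3\beta+1)/(4\beta)$. This gives $\sigma^*(1,\beta)\ge4\beta/(7\beta+1)$.

\emph{The limit (\ref{eq:main}).} Let $\beta>n$, $P_1=1/\beta$, and $P_j=1/n$ for $j\ge2$. Let $\eta\to0$, so that $z\to1/(\beta-1)$, and then let $\beta\to\infty$. We get $z\to0$, $a_1\to1/2$, and $a_j,w_j\to1$ for $j\ge2$. By (\ref{eq:XYz}), $X\to3/4$ and $Y\to n$. Hence $\liminf_{\beta\to\infty}\sigma^*(n,\beta)\ge4n/(4n+3)$.

\emph{Finite $\beta>1$ and $n\ge2$.} Take $P_1=0$, let $P_j\uparrow1/(n-1)$ for $j\ge2$, and let $\eta\to0$. In the limit, $b_j=P_j(1-h_j)/h_j\in[0,P_j/3]$. Thus $X\le4/3$ and $Y\ge1+\bar a=N(n,\beta)$. This gives $\sigma^*(n,\beta)\ge3N/(3N+4)$.

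\emph{The case $\beta<1$ and $n\ge2$.} Let $P_2\uparrow1$, with all other $P_j=0$. In the limit,
\[
a_2=1-\frac1m,\qquad X=1+b_2=\frac{\beta m}{1-m+m^2},\qquad Y=1+a_2X,
\]
so that
\[
\frac YX=\frac m\beta+\frac{(1-\beta)(1-m)}{\beta m}>0 .
\]
As $\eta\to1$ we have $m\to0$, and this ratio tends to infinity. Hence $\sigma^*(n,\beta)=1$. \qed

\section{Proof of Theorem~\ref{thm:logc}}\label{app:logc}
By (\ref{eq:enforce}), it suffices to show that $\Delta S\le\frac43\Delta\pi$ when total attractiveness rises from $V$ to $V'>V$. Put $D(\kappa)=\eta(\ln(q_0+\kappa))\,\kappa/(q_0+\kappa)$. The equal-markup argument gives the optimal profit
\[
\pi(V)=\max_{0\le\kappa\le V}D(\kappa)\ln(V/\kappa),
\]
where the maximand is zero at $\kappa=0$. The function $\pi$ is continuous.

We first show that $S$ is nondecreasing in $V$, however optimal prices are selected. If $\pi(V)=0$, then either no station is built or optimal prices give $\eta=0$, so $S=0$. If $\pi(V)>0$, let $\kappa$ and $\kappa'$ be maximizers at $V$ and $V'$. Adding their optimality inequalities gives
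\[
\big(D(\kappa')-D(\kappa)\big)\ln(V'/V)\ge0 .
\]
Since $D$ is strictly increasing where it is positive, $\kappa'\ge\kappa$.

Next, convolve $\eta$ with a centered Gaussian density. The result is a smooth positive distribution function with positive derivative. It is log-concave, because convolution preserves log-concavity \citep{Prekopa}. It therefore has the properties listed in \ref{app:price}, and the proof of part 1 of Theorem~\ref{thm:returns} gives $\Delta S\le\frac43\Delta\pi$ for it.

As the variance tends to zero, the smoothed curves converge uniformly to $\eta$. Optimal profits converge, and limit points of maximizers are maximizers. For $0<\delta<1$, the inequality thus holds for $\eta$ with some optimal prices at $(1-\delta)V$ and $(1+\delta)V'$. By the monotonicity of $S$, any optimal prices at $V$ and $V'$ satisfy
\[
\Delta S\le\tfrac43\big[\pi((1+\delta)V')-\pi((1-\delta)V)\big].
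\]
Letting $\delta\to0$ completes the proof. \qed

\end{document}
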